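\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Global Convergence of DGM and PINN Algorithms for Nonlinear PDEs in the Mean-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Deep Galerkin Method (DGM) and Physics-Informed Neural Networks (PINNs) fit a neural network to a partial differential equation (PDE) by gradient descent on the residual. Sirignano, Spiliopoulos and Cohen proved that this procedure solves a class of semilinear elliptic PDEs when a network of width $N$ is normalized by $N^{-\beta}$ with $\frac12<\beta<1$. In that range the hidden layer freezes as $N\to\infty$. We prove global convergence under the mean-field normalization $\beta=1$, where a positive fraction of the hidden units move by order one. We use no noise, regularization or clipping, and we do not assume that the training dynamics have a limit. Instead, the initial law must have a heavy-tailed component, which may have arbitrarily small mass and does not depend on the PDE. The result covers tanh and logistic networks in dimension $n\ge3$. For sigmoids that saturate at a slow algebraic rate, it covers every dimension and every $\beta\ge1$. Convergence is almost sure and in $H^2$. The same method gives the earlier theorem for $\frac12<\beta<1$ under weaker assumptions.
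\end{abstract}

\section{Introduction}

The Deep Galerkin Method (DGM, \cite{DGM}) and Physics-Informed Neural Networks (PINNs, \cite{PINN}) turn a PDE into an optimization problem: a neural network is substituted into the equation and trained to make the residual small. The problem is non-convex in the parameters. For a nonlinear PDE it is generally non-convex in the network output as well, so it is not evident that gradient descent finds the solution.

We study the semilinear Dirichlet problem
\begin{equation}\label{PDE}
\mathcal L u+f(u,\nabla u)=g\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\R^n$ and $\mathcal L$ is a linear, uniformly elliptic operator of second order. The network is
\begin{equation}\label{Net}
Q^N(x;\theta)=\eta(x)N^{-\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+b^i),
\end{equation}
with a fixed factor $\eta$ that enforces the boundary condition. All the parameters $\theta=(c^i,w^i,b^i)_{i=1}^N$ are trained by continuous-time gradient descent on $J(Q^N(\cdot;\theta))$, where
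\begin{equation}\label{Obj}
J(v)=\frac12\int_\Omega\big(\mathcal Lv+f(v,\nabla v)-g\big)^2\,\mu(dx)
\end{equation}
and $\mu$ is the uniform probability measure on $\Omega$.

For linear PDEs, global convergence was proved in \cite{JSC}. The work closest to ours is that of Sirignano, Spiliopoulos and Cohen \cite{SSC}, who proved it for \eqref{PDE} with bounded $f$ and clipped gradients. Newton and Gauss--Newton methods for linear PDEs have since been treated in \cite{RSS}. All three papers take $\frac12<\beta<1$. This is the kernel, or lazy, regime \cite{JGH,COB}, in which each parameter moves by $o(1)$ as $N\to\infty$ and the network can be replaced by its linearization. Kernel methods also underlie the recent finite-width results \cite{Gao,Lyu} for linear equations. For nonlinear equations and random features, \cite{ZL} proves convergence to critical points.

At $\beta=1$ the hidden layer moves and no such linearization is available \cite{CB,MMN}. Global convergence is then difficult even for regression. Chizat and Bach \cite{CB} show that \emph{if} the mean-field flow converges, its limit is a global minimizer. The recent extension \cite{PPP} has the same hypothesis, and so does the result of \cite{DE} for the Poisson equation. Other results add noise \cite{MMN}, are local \cite{CCCF}, or concern a finite training set no larger than the input dimension \cite{CVB}. We know of no earlier unconditional convergence theorem for \eqref{Obj} at $\beta=1$.

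There are three obstacles. First, the distribution of the hidden units may concentrate during training and lose its approximation power. Second, $J$ is not convex, and a bound on $J$ gives only weak compactness of the residuals. The third obstacle comes from the derivatives in \eqref{Obj}. One would like to rely on units with weights of large size $r$, since these turn slowly. But a tanh unit whose transition layer crosses $\Omega$ has $H^2$ norm of order $r^{3/2}$, and shifting its bias by one changes it by the same order. In the norm seen by $J$, the large units are therefore the least stable ones.

We work at finite width and do not derive a limit equation. We first show that if $J(v)\ge\epsilon$, then the derivative $J'(v)$ is not small either on $v$ itself or on one of finitely many fixed test functions. The dynamics of the output weights exclude the first alternative on time average. To exclude the second, we show that the force exerted on a large unit by an arbitrary $L^2$ residual is bounded and slowly varying \emph{in mean square over the units}, provided $n\ge3$. This holds although the force on an individual unit can be of order $r^{3/2}$. It follows that most large units stay in place long enough to detect any fixed test function.

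Several ingredients have precedents. Bounding the displacement of the parameters by the decrease of the objective is standard; see \cite{WE}. The idea of keeping a fraction of the units in a favourable region appears in \cite{CVB}. Lemma \ref{Certificate} combines the compactness argument of \cite{SSC} with a property in the spirit of Browder's condition $(S)_+$ \cite{Browder}. Lemma \ref{Virial}(b) adapts the parameter-distance computation of \cite{SSC}. The Fourier identity in Lemma \ref{Ridge} is a form of the Plancherel formula for ridgelet transforms \cite{Candes,SM}.

Section \ref{S:Main} states the assumptions and results. Section \ref{S:GD} derives the energy estimates, and Section \ref{S:Crit} studies the functional $J$. Section \ref{S:Large} proves the estimates for large units, which are applied to the training dynamics in Section \ref{S:Avg}. Global convergence is proved in Section \ref{S:Conv}. Section \ref{S:Move} shows that the hidden layer does not freeze when $\beta\ge1$.

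\section{Assumptions and Main Results}\label{S:Main}

\subsection{Main Assumptions}

Let $X=H^2(\Omega)\cap H^1_0(\Omega)$ with the $H^2$ norm, and let $L^2=L^2(\mu)$. Put
\[
F(v)=f(v,\nabla v),\qquad R(v)=\mathcal Lv+F(v)-g,\qquad \mathcal U=\{u\in X:R(u)=0\}.
\]
Thus $J(v)=\frac12\norm{R(v)}_{L^2}^2$, and $\mathcal U$ is the set of solutions of \eqref{PDE}.

\begin{assumption}\label{A1}
The domain $\Omega$ is bounded and smooth, the coefficients of $\mathcal L$ are smooth on $\bar\Omega$, and $g\in L^2$. The map $F:X\to L^2$ is $C^1$. If $v_k\rightharpoonup v$ weakly in $X$, then $F(v_k)\to F(v)$ in $L^2$ and $F'(v_k)\to F'(v)$ in operator norm.
\end{assumption}

With $D_v=\mathcal L+F'(v)$, we have $J'(v)\varphi=\langle R(v),D_v\varphi\rangle_{L^2}$.

\begin{assumption}\label{A2}
For some $\bar J>J(0)$, the set $\{J\le\bar J\}$ is bounded in $X$, and every critical point of $J$ in this set belongs to $\mathcal U$.
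\end{assumption}

Every PDE admitted in \cite{SSC} satisfies these assumptions (Lemma \ref{Class}). We do not require $f$ to be bounded or the solution to be unique.

Write $z=(w,b)\in\R^{n+1}$ and $\tilde x=(x,1)$.

\begin{assumption}\label{A3}
The activation $\sigma\in C^3_b(\R)$ is not constant. The function $\eta\in C^3(\bar\Omega)$ is positive in $\Omega$, and on $\partial\Omega$ it vanishes and has nonzero normal derivative. The network of width $N$ is initialized with the first $N$ terms of an i.i.d.\ sequence $(c^i_0,z^i_0)$. The law $\rho$ of $z_0$ has full support, and
\[
\E[c_0\mid z_0]=0,\qquad \E\big[c_0^2(1+|w_0|)^4\big]<\infty .
\]
\end{assumption}

In particular, $c_0=0$ is allowed. We say that $\rho$ \emph{has tail at least $q$} if $\rho(dz)\ge\kappa\,q(z)\,dz$ on $\{|z|\ge r_0\}$ for some $\kappa>0$ and $r_0\ge2$. Set
\[
a_3=a_4=\frac14,\qquad a_n=\frac{n-1}{n+3}\quad(n\ge5).
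\]

\begin{assumption}\label{A4}
One of the following three cases holds.
\begin{enumerate}
\item[(i)] $\beta=1$, $n\ge3$, and $\sigma'$ is a Schwartz function with $\int\sigma'\neq0$. For some $0<a<a_n$, the law $\rho$ has tail at least
\[
q(z)=\begin{cases}|z|^{-n-1-a},&n\ge4,\\ |z|^{-4}(\log|z|)^{-1-a},&n=3.\end{cases}
\]
\item[(ii)] $\beta\ge1$, $n\ge1$, and there are $\nu\in(0,1)$, $\sigma_\infty\in\R$ and $\sigma_1\ne0$ such that
\[
r^\nu\big(\sigma(rs)-\sigma_\infty\big)\to\sigma_1s^{-\nu}\quad\text{in }C^2_{\rm loc}(0,\infty)\text{ as }r\to\infty.
\]
For some $0<a<(1-\nu)/\beta$, the law $\rho$ has tail at least $|z|^{-n-1-a}$.
\item[(iii)] $\frac12<\beta<1$, $n\ge1$, $c_0$ is bounded, and $w_0$ has moments of all orders.
\end{enumerate}
\end{assumption}

Case (i) includes tanh, the logistic function and erf. Case (ii) includes the sigmoids $\sigma(s)=\int_0^s(1+\tau^2)^{-(1+\nu)/2}d\tau$. Case (iii) contains the setting of \cite{SSC}.

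The polynomial tail bound holds for the multivariate Student law with $a$ degrees of freedom. Moreover, $\kappa$ is arbitrary. Any initial law allowed in \cite{SSC} therefore becomes admissible in cases (i) and (ii) once it is mixed with an arbitrarily small proportion of heavy-tailed units having $c_0=0$. This mixture does not depend on $\Omega$, $\mathcal L$, $f$, $g$ or the desired accuracy.

\subsection{Summary of Main Results}

Let $Q^N_t$ be the network at time $t$ under the unclipped gradient flow \eqref{GF}, and define
\[
\operatorname{Err}^N(T)=\sup_{t\ge T}\Big(J(Q^N_t)+\inf_{u\in\mathcal U}\norm{Q^N_t-u}_{H^2}\Big).
\]
Our main result is Theorem \ref{Main}. For $\beta\le1$, and in particular for $\beta=1$, it states that
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\operatorname{Err}^N(T)=0\qquad\text{almost surely}.
\]
Thus width and time may tend to infinity in either order, or together at any relative speed. For $\beta>1$ it gives $\operatorname{Err}^N(T_N)\to0$ almost surely, where $T_N$ is an explicit power of $N$.

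Theorem \ref{Move} shows that for $\beta\ge1$ a positive fraction of the hidden units travel a distance bounded below independently of $N$. Cases (i) and (ii) thus lie outside the kernel regime.

The guarantee in these cases comes from the large units, and we make no claim that the motion of the other units speeds up training. Two questions at $\beta=1$ are not settled here: exact convergence from a fixed light-tailed law, and tanh networks in dimensions one and two. We do not claim that the exponents $a_n$ are optimal.

\section{Gradient Descent Algorithm and Energy Estimates}\label{S:GD}

Assumptions \ref{A1}--\ref{A3} are in force from now on, and $C$ denotes a finite deterministic constant that may change between lines. We use the learning rate of \cite{SSC}, absorbing its constant factor into time:
\begin{equation}\label{GF}
\dot\theta_t=-N^{2\beta-1}\nabla_\theta J\big(Q^N(\cdot;\theta_t)\big).
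\end{equation}
Let $\E_N$ denote the average over the units $i\le N$, and let $\theta^i=(c^i,z^i)$. Put
\[
\Lambda=N^{1-\beta},\qquad \psi_z(x)=\eta(x)\sigma(z\cdot\tilde x),\qquad G_h(z)=h(\psi_z)\quad(h\in X^*).
\]
The map $z\mapsto\psi_z$ is $C^1$ into $X$, and
\begin{equation}\label{psibound}
\norm{\psi_z}_X+\norm{\nabla_z\psi_z}_X\le C(1+|w|)^2 .
\end{equation}
We abbreviate $Q_t=Q^N_t$, $h_t=J'(Q_t)$ and $G_t=G_{h_t}$. Then $Q_t=\Lambda\,\E_N[c_t\psi_{z_t}]$, and \eqref{GF} becomes
\begin{equation}\label{Units}
\dot c^i_t=-\Lambda^{-1}G_t(z^i_t),\qquad \dot z^i_t=-\Lambda^{-1}c^i_t\nabla G_t(z^i_t).
\end{equation}
The chain rule gives
\begin{equation}\label{Energy}
\frac{d}{dt}J(Q_t)=-\Lambda^2\,\E_N|\dot\theta_t|^2 .
\end{equation}
Local solutions exist by Peano's theorem, and \eqref{Energy} rules out blow-up. We do not need uniqueness. All almost sure statements below hold on events determined by the initial parameters, for every choice of solutions.

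Define the energy spent by unit $i$ as $\mathcal E^i=\Lambda^2\int_0^\infty|\dot\theta^i_t|^2dt$. By \eqref{Units} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Action}
\int_0^\infty G_t(z^i_t)^2dt\le\mathcal E^i,\qquad |\theta^i_t-\theta^i_0|\le\Lambda^{-1}\sqrt{t\,\mathcal E^i}.
\end{equation}
Assumption \ref{A1} and weak compactness imply that $F'$ is bounded on bounded sets. Hence
\[
C_0=\sup\{\norm{J'(v)}_{X^*}:J(v)\le\bar J\}<\infty .
\]

\begin{lemma}\label{Init}
Almost surely, $\norm{Q^N_0}_X\to0$, and for all large $N$,
\begin{equation}\label{Good}
\sup_{t\ge0}J(Q_t)\le\bar J,\qquad \sup_{t\ge0}\norm{h_t}_{X^*}\le C_0,\qquad \E_N[\mathcal E]\le\bar J .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{psibound}, the i.i.d.\ vectors $c^i_0\psi_{z^i_0}$ in the Hilbert space $X$ are centred and square integrable. Since $2\beta>1$, the partial sums of $\sum_i i^{-\beta}c^i_0\psi_{z^i_0}$ form an $L^2$-bounded martingale and converge almost surely. Kronecker's lemma gives $Q^N_0\to0$. Thus $J(Q^N_0)\le\bar J$ for large $N$, and \eqref{Good} follows from \eqref{Energy}.
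\end{proof}

We always take $N$ large enough for \eqref{Good} to hold. The convergence proof rests on two time averages:
\[
V^N_T=\frac1T\int_0^Th_t(Q_t)\,dt,\qquad M^N_T(\varphi)=\frac1T\int_0^T|h_t(\varphi)|\,dt .
\]
Note that $M^N_T$ is a seminorm on $X$ with $M^N_T(\varphi)\le C_0\norm{\varphi}_X$.

\begin{lemma}\label{Virial}
(a) If $\beta\ge1$, then $V^N_T\le \E_N[c_0^2]/(2T)$.

(b) In case (iii), $\limsup_NV^N_T\le0$ almost surely for each $T>0$.
\end{lemma}

\begin{proof}
(a) By \eqref{Units}, $\frac{d}{dt}\frac{\Lambda^2}{2}\E_N[c_t^2]=-h_t(Q_t)$. Integrate and use $\Lambda\le1$.

(b) Let $\Psi(c,z)=c\psi_z$ and $\Delta^i_t=\theta^i_t-\theta^i_0$. Fix $0<\gamma<1-\beta$. By the moment assumption and the Borel--Cantelli lemma, $\max_{i\le N}(1+|w^i_0|)^2=o(N^\gamma)$ almost surely. As long as $|\Delta^i_t|\le1$, the bound \eqref{psibound} gives
\begin{equation}\label{Speed}
\Lambda|\dot\theta^i_t|\le\big|h_t(\nabla\Psi(\theta^i_t))\big|=o(N^\gamma),
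\end{equation}
uniformly in $i$ and $t$. Hence $\max_{i\le N}\sup_{t\le T}|\Delta^i_t|\to0$.

Put $P_t=\Lambda\,\E_N[\nabla\Psi(\theta_t)\cdot\Delta_t]$. Then $\frac{d}{dt}\frac{\Lambda^2}2\E_N|\Delta_t|^2=-h_t(P_t)$, so $\int_0^Th_t(P_t)\,dt\le0$. For $\delta\in(0,1)$, let $m_\delta(\theta)$ be the oscillation of $\nabla\Psi$ on the ball of radius $\delta$ about $\theta$. For large $N$ and $t\le T$, \eqref{Action} and \eqref{Good} give
\[
\norm{Q_t-Q_0-P_t}_X\le\Lambda\,\E_N\big[m_\delta(\theta_0)|\Delta_t|\big]\le\big(T\bar J\,\E_N[m_\delta(\theta_0)^2]\big)^{1/2}.
\]
By Lemma \ref{Init} and the strong law of large numbers,
\[
\limsup_NV^N_T\le C_0\big(T\bar J\,\E[m_\delta(\theta_0)^2]\big)^{1/2}.
\]
The right side tends to zero with $\delta$, by \eqref{psibound} and dominated convergence.
\end{proof}

\section{Critical Points of the PDE Residual Objective Function}\label{S:Crit}

We begin by checking that our class of PDEs contains that of \cite{SSC}.

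\begin{lemma}\label{Class}
Let $\Omega$, $\mathcal L$ and $g$ be as in Assumption \ref{A1}. Suppose that $f\in C^1_b$, that $\langle\mathcal Lv,v\rangle\ge\lambda\norm v_{L^2}^2$ on $X$ for some $\lambda>0$, and that $D_v:X\to L^2$ is onto for every $v\in X$. Then Assumptions \ref{A1} and \ref{A2} hold.
\end{lemma}

\begin{proof}
The G\^ateaux derivative of $F$ is $F'(v)\varphi=\nabla f(v,\nabla v)\cdot(\varphi,\nabla\varphi)$. Choose $p>2$ such that $X$ embeds compactly in $W^{1,p}$, and let $1/s+1/p=1/2$. If $v_k\rightharpoonup v$, then $v_k\to v$ in $H^1$, so $F(v_k)\to F(v)$ in $L^2$. H\"older's inequality and bounded convergence in measure give
\[
\norm{F'(v_k)-F'(v)}\le C\norm{\nabla f(v_k,\nabla v_k)-\nabla f(v,\nabla v)}_{L^s}\to0 .
\]
This also shows that $F$ is $C^1$. Next, recall the elliptic estimate \cite[Theorem 8.12]{GT}
\begin{equation}\label{Ell}
\norm v_X\le C\big(\norm{\mathcal Lv}_{L^2}+\norm v_{L^2}\big),\qquad v\in X .
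\end{equation}
With coercivity it yields $\norm v_X\le C\norm{\mathcal Lv}_{L^2}\le C(1+\norm{R(v)}_{L^2})$. Finally, if $J'(v)=0$, then $R(v)$ is orthogonal to the range of $D_v$, so $R(v)=0$.
\end{proof}

An example outside that class is $-\Delta u+u^3=g$ with $n\le5$. Assumption \ref{A1} holds because $X$ embeds compactly in $L^6$. Sublevel sets are bounded because $\langle-\Delta v,v^3\rangle\ge0$. The operator $D_v=-\Delta+3v^2$ is an injective compact perturbation of an isomorphism, so it is onto.

\begin{lemma}\label{Stab}
If $J(v_k)\to0$, then a subsequence of $(v_k)$ converges in $X$ to an element of $\mathcal U$.
\end{lemma}

\begin{proof}
By Assumption \ref{A2}, $v_k\rightharpoonup v$ along a subsequence. Then $v_k\to v$ in $L^2$, and $\mathcal Lv_k=R(v_k)+g-F(v_k)\to g-F(v)$ in $L^2$. Hence $v\in\mathcal U$, and \eqref{Ell} gives $v_k\to v$ in $X$.
\end{proof}

The next lemma takes the place of convexity. It is essential that the test functions do not depend on $v$ and that the first term carries no absolute value.

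\begin{lemma}\label{Certificate}
For every $\epsilon>0$ there are $\varphi_1,\dots,\varphi_m\in X$ such that
\[
J'(v)v+\sum_{j=1}^m|J'(v)\varphi_j|\ge\epsilon\qquad\text{whenever }\epsilon\le J(v)\le\bar J .
\]
\end{lemma}

\begin{proof}
Let $(e_j)$ be a dense sequence in $X$. If the claim fails, there are $v_k$ with $\epsilon\le J(v_k)\le\bar J$ and
\begin{equation}\label{Contra}
J'(v_k)v_k+k\sum_{j\le k}|J'(v_k)e_j|<\epsilon .
\end{equation}
Both $v_k$ and $J'(v_k)$ are bounded. So $J'(v_k)e_j\to0$ for each $j$, and hence $J'(v_k)\varphi\to0$ for all $\varphi\in X$.

Pass to a subsequence with $v_k\rightharpoonup v$. Then $R(v_k)\rightharpoonup R(v)$ and $D_{v_k}\varphi\to D_v\varphi$ in $L^2$. Therefore $J(v)\le\bar J$ and
\begin{equation}\label{WeakCont}
J'(v_k)\varphi\to J'(v)\varphi\qquad\text{for all }\varphi\in X.
\end{equation}
Thus $J'(v)=0$, and Assumption \ref{A2} gives $R(v)=0$. Consequently
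\[
D_{v_k}(v_k-v)-R(v_k)=\int_0^1\big[F'(v_k)-F'(v+s(v_k-v))\big](v_k-v)\,ds .
\]
The right side tends to zero in $L^2$, by Assumption \ref{A1} and dominated convergence. It follows that
\[
J'(v_k)v_k=J'(v_k)v+\langle R(v_k),D_{v_k}(v_k-v)\rangle=2J(v_k)+o(1)\ge2\epsilon+o(1).
\]
This contradicts \eqref{Contra}.
\end{proof}

We also need a density statement, whose second part is essentially in \cite{QPDE}.

\begin{lemma}\label{Dense}
The functions $\eta P$, with $P$ a polynomial, are dense in $X$. If $\phi\in C^2(\R)$ is bounded and not constant, the span of $\{\eta\,\phi(z\cdot\tilde x):z\in\R^{n+1}\}$ is dense in $X$.
\end{lemma}

\begin{proof}
The Laplacian is an isomorphism from $X$ to $L^2$, and smooth data give solutions that are smooth up to the boundary. So the functions $\varphi\in C^\infty(\bar\Omega)$ vanishing on $\partial\Omega$ are dense in $X$. In boundary coordinates $(x',y)$, with $y$ the distance to $\partial\Omega$, we have $\eta=y\int_0^1\partial_y\eta(x',sy)\,ds$. The integral is $C^2$ and nonzero for small $y$. The same formula for $\varphi$ shows that $\varphi/\eta\in C^2(\bar\Omega)$.

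This quotient extends to a function in $C^2(\R^n)$, and so it is a $C^2(\bar\Omega)$ limit of polynomials. For the second claim we use \cite[Theorem 3]{Hornik}: for $\phi$ as above, the span of the functions $\phi(z\cdot\tilde x)$ is dense in $C^2(\R^n)$ for the topology of $C^2$ convergence on compact sets.
\end{proof}

\section{Estimates for Hidden Units with Large Weights}\label{S:Large}

In this section $\sigma$ and $n$ are as in case (i). Let $d=\max_{\bar\Omega}|x|$, and define
\[
Z=\{1<|w|<2,\ |b|<2d+1\},\qquad S_r=\{r/2\le|w|\le4r,\ |b|\le(2d+2)r\}.
\]
Every point within distance $r/2$ of $rZ$ lies in $S_r$. We first show that averages of large units, with coefficients independent of their size, reproduce a dense set of test functions.

\begin{lemma}\label{Rep}
For every polynomial $P$ there is $A_P\in C^\infty_c(Z)$ such that
\[
\int A_P(y)\,\psi_{ry}\,dy\to\eta P\quad\text{in }X\text{ as }r\to\infty .
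\]
\end{lemma}

\begin{proof}
By linearity we may take $P=x^\gamma$ with $|\gamma|=k$. Choose $\chi\in C_c^\infty(\{1<|w|<2\})$ with integral one, and $\zeta\in C_c^\infty(-2d-1,2d+1)$ equal to one on $[-2d,2d]$. Put
\[
W(w,b)=\frac{1}{k!}\,\partial^\gamma\chi(w)\,b^k\zeta(b),\qquad \Sigma=\int\sigma',\qquad A_P=-\Sigma^{-1}\partial_bW .
\]
Integrate by parts in $b$ and substitute $s=r(w\cdot x+b)$ to obtain
\[
\int A_P(y)\sigma(ry\cdot\tilde x)\,dy=\Sigma^{-1}\int\sigma'(s)\int W(w,s/r-w\cdot x)\,dw\,ds .
\]
Derivatives in $x$ now fall on $W$. By dominated convergence, the right side tends in $C^2(\bar\Omega)$ to
\[
\int W(w,-w\cdot x)\,dw=\frac1{k!}\int\partial^\gamma\chi(w)(-w\cdot x)^k\,dw=x^\gamma. \qedhere
\]
\end{proof}

For $h\in X^*$ the function $G_h$ is smooth. We measure it and its derivatives by
\[
I_k(h,r)=r^{-n-1}\int_{S_r}|\nabla^kG_h(z)|^2\,dz .
\]
The following is the central estimate. It requires no regularity of $h$ beyond $h\in X^*$, which is all that \eqref{Good} provides.

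\begin{lemma}\label{Ridge}
Let $n\ge3$ and $k\ge1$. There is $C<\infty$ such that, for all $\norm h_{X^*}\le C_0$ and $r\ge1$,
\[
I_0(h,r)\le C,\qquad I_k(h,r)\le C\big(r^{-2k}+r^{3-n}\big),\qquad \sum_{j\ge1}I_k(h,2^j)\le C .
\]
\end{lemma}

\begin{proof}
\underline{Step 1:} Fix a multi-index $\gamma$ in $n+1$ variables, so that
\[
\partial^\gamma G_h(z)=h\big(\eta\,\tilde x^\gamma\sigma^{(|\gamma|)}(z\cdot\tilde x)\big).
\]
Extend $h$ complex-linearly and put $H(\xi)=h(\eta\,\tilde x^\gamma e^{\mathrm i\xi\cdot x})$. By the Riesz representation theorem and the product rule,
\[
H(\xi)=\sum_{|\alpha|\le2}(\mathrm i\xi)^\alpha\int_\Omega g_\alpha(x)e^{\mathrm i\xi\cdot x}dx,\qquad \norm{g_\alpha}_{L^2}\le C .
\]
Hence $|H(\xi)|\le C(1+|\xi|)^2$. Plancherel's theorem gives $\int|H|^2(1+|\xi|)^{-4}d\xi\le C$. Define
\[
e(\lambda)=\lambda^{-n}\int_{\lambda/2\le|\xi|\le4\lambda}|H(\xi)|^2d\xi .
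\]
The two bounds on $H$ and Fubini's theorem yield
\begin{equation}\label{ebound}
\sup_{0<\lambda\le1}e(\lambda)\le C,\qquad \int_1^\infty e(\lambda)\lambda^{n-5}d\lambda\le C .
\end{equation}

\underline{Step 2:} Let $\phi$ be a real Schwartz function, and $\hat\phi(\tau)=\int\phi(s)e^{-\mathrm i\tau s}ds$. Fourier inversion gives
\[
h\big(\eta\,\tilde x^\gamma\phi(w\cdot x+b)\big)=\frac1{2\pi}\int\hat\phi(\tau)H(\tau w)e^{\mathrm i\tau b}d\tau .
\]
Apply Plancherel's theorem in $b\in\R$, and use $\int_{r/2\le|w|\le4r}|H(\tau w)|^2dw=r^ne(|\tau|r)$. After the substitution $\lambda=|\tau|r$, we get
\begin{equation}\label{Planch}
r^{-n-1}\int_{S_r}\big|h\big(\eta\,\tilde x^\gamma\phi(z\cdot\tilde x)\big)\big|^2dz\le\frac1{\pi r^2}\int_0^\infty|\hat\phi(\lambda/r)|^2e(\lambda)\,d\lambda .
\end{equation}

\underline{Step 3:} Let $|\gamma|=k\ge1$ and $\phi=\sigma^{(k)}$. Since $\sigma'$ is Schwartz, we have $|\hat\phi(\tau)|^2\le C\tau^{-2}\min\{\tau^{2k},\tau^{-2}\}$. By the first bound in \eqref{ebound}, the right side of \eqref{Planch} is at most
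\[
Cr^{-2k}+C\int_1^\infty m_r(\lambda)\,e(\lambda)\lambda^{n-5}d\lambda,\qquad m_r(\lambda)=\lambda^{3-n}\min\{(\lambda/r)^{2k},(r/\lambda)^2\}.
\]
The function $m_r$ is monotone on $[1,r]$ and decreasing on $[r,\infty)$. So on $[1,\infty)$ it is bounded by $m_r(1)+m_r(r)=r^{-2k}+r^{3-n}$. Since $n\ge3$, summing two geometric series also gives $\sum_jm_{2^j}(\lambda)\le C$ for $\lambda\ge1$. The function $e$ does not depend on $r$, so both claims about $I_k$ follow from \eqref{ebound}.

\underline{Step 4:} Let $\gamma=0$ and $\phi(s)=\sigma(s)-\sigma(s/r)$, which is a Schwartz function. Then
\[
G_h(z)=G_h(z/r)+h\big(\eta\,\phi(z\cdot\tilde x)\big).
\]
The first term is at most $C$ in absolute value on $S_r$, by \eqref{psibound}. For the second,
\[
|\hat\phi(\lambda/r)|=\frac r\lambda\,\big|\widehat{\sigma'}(\lambda/r)-\widehat{\sigma'}(\lambda)\big|\le Cr\min\{1,1/\lambda\}.
\]
Thus the right side of \eqref{Planch} is at most $C\int_0^\infty\min\{1,\lambda^{-2}\}e(\lambda)\,d\lambda$. This is bounded by \eqref{ebound}, because $\lambda^{-2}\le\lambda^{n-5}$ for $\lambda\ge1$ and $n\ge3$.
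\end{proof}

\section{Decay of the Time-Averaged Gradient}\label{S:Avg}

For $\beta\le1$, the aim of this section is the following property.
\begin{itemize}
\item[(P)] For every $\varphi\in X$ and $\epsilon>0$ there is a deterministic $T_0$ such that, for each $T\ge T_0$, we have $\limsup_NM^N_T(\varphi)\le\epsilon$ almost surely.
\end{itemize}
The energy controls $G_t$ at the current positions $z^i_t$, whose distribution is unknown. The next lemma transfers this control to the initial positions.

\begin{lemma}\label{Transfer}
Let $\beta=1$ and $T\ge1$, and let $K,\ell,\omega>0$ with $\ell\omega\le1$. Put $O_h(z)=\sup_{|z'-z|\le\ell}|\nabla G_h(z')|$. Let $A$ be a compactly supported Borel function with $\norm A_\infty\le T$, and suppose that
\[
\int|A|(1+G_h^2)\,d\rho\le K,\qquad \int|A|\,O_h^2\,d\rho\le\omega^2\qquad\text{for all }\norm h_{X^*}\le C_0 .
\]
Then $\varphi_A=\int A(z)\psi_z\,\rho(dz)$ satisfies, almost surely,
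\begin{equation}\label{TransferBound}
\limsup_NM^N_T(\varphi_A)\le C\Big[\big(\norm A_\infty/T\big)^{1/2}+\ell\omega+\big(T^2\omega/\ell\big)^{1/2}\Big],
\end{equation}
where $C$ depends only on $K$, $\bar J$ and $\E[c_0^2]$.
\end{lemma}

\begin{proof}
For an array $Y=(Y^i)_{i\le N}$ write $\norm Y_N^2=\E_N[|A(z_0)|Y^2]$, and let $O_t=O_{h_t}$. The functions $G_h^2$ and $O_h^2$ with $\norm h_{X^*}\le C_0$ are uniformly bounded and equicontinuous on the support of $A$. By the Arzel\`a--Ascoli theorem they admit finite nets in the supremum norm, so the strong law of large numbers holds uniformly over them. In particular it applies to $h_t$, although $h_t$ depends on the sample. Almost surely, for all large $N$ and all $t$,
\[
\norm1_N^2+\norm{G_t(z_0)}_N^2\le2K,\qquad \norm{O_t(z_0)}_N\le2\omega,\qquad \norm{c_0}_N^2\le CT .
\]

Let $\chi^i=1$ if $|z^i_t-z^i_0|$ reaches $\ell$ during $[0,T]$, and $\chi^i=0$ otherwise. Up to the earlier of that time and $T$, \eqref{Units} gives
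\[
|c^i_t|\le\Gamma^i:=|c^i_0|+\int_0^T\big(|G_s(z^i_0)|+\ell\,O_s(z^i_0)\big)ds,\qquad |\dot z^i_t|\le\Gamma^iO_t(z^i_0).
\]
Hence $\ell\chi^i\le\Gamma^i\int_0^TO_t(z^i_0)\,dt$. Minkowski's inequality gives $\norm\Gamma_N\le CT$. By the Cauchy--Schwarz inequality,
\[
\norm\chi_N^2\le\ell^{-1}\norm\Gamma_N\int_0^T\norm{O_t(z_0)}_N\,dt\le CT^2\omega/\ell .
\]

For every $i$ and every $t\le T$,
\[
|G_t(z^i_0)|\le|G_t(z^i_t)|+\ell\,O_t(z^i_0)+\chi^i|G_t(z^i_0)| .
\]
Multiply by $|A(z^i_0)|$ and average over $i$. With $\varphi^N=\E_N[A(z_0)\psi_{z_0}]$, this gives
\[
|h_t(\varphi^N)|\le C\big(\norm{G_t(z_t)}_N+\ell\omega+\norm\chi_N\big).
\]
By \eqref{Action} and \eqref{Good}, $\int_0^T\norm{G_t(z_t)}_N^2dt\le\norm A_\infty\bar J$. Averaging in time therefore bounds $M^N_T(\varphi^N)$ by the right side of \eqref{TransferBound}. Finally, $\varphi^N\to\varphi_A$ in $X$ by the strong law.
\end{proof}

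\begin{lemma}\label{CaseOne}
Property (P) holds in case (i).
\end{lemma}

\begin{proof}
By Lemma \ref{Dense} it suffices to treat $\varphi=\eta P$. Fix $s$ with $1/a_n<s<1/a$. For large $T$, let $L=\lceil T^s\rceil$, and choose a set of scales $\mathcal R$ and a radius $\ell$ by
\[
\mathcal R=\begin{cases}\{2^j:L<j\le2L\},&n=3,\\ \{L\},&n\ge4,\end{cases}
\qquad
\ell=\begin{cases}1,&n=3,4,\\ L^{(n-5)/(n+3)},&n\ge5.\end{cases}
\]
The sets $rZ$, $r\in\mathcal R$, are disjoint. For large $T$, every $r\in\mathcal R$ satisfies $r\ge\max\{r_0,2\ell\}$. All constants below are independent of $T$. With $A_P$ from Lemma \ref{Rep}, put
\[
\bar A(z)=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}r^{-n-1}A_P(z/r).
\]
For $n\ge4$, on $LZ$ we have $|\bar A|\le CL^{-n-1}$ and $1/q\le CL^{n+1+a}$. For $n=3$, on $rZ$ we have $|\bar A|\le CL^{-1}r^{-4}$ and $1/q\le Cr^4L^{1+a}$. In both cases the tail assumption gives $|\bar A|\,dz\le CL^a\rho(dz)$. By the Radon--Nikodym theorem, $\bar A\,dz=A\,d\rho$ for a compactly supported $A$ with
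\[
\norm A_\infty\le CL^a=o(T).
\]

Lemma \ref{Rep} shows that $\varphi_A\to\eta P$ in $X$ as $T\to\infty$. The bound on $I_0$ in Lemma \ref{Ridge} gives $\int|A|(1+G_h^2)\,d\rho\le K$, with $K$ independent of $T$.

It remains to choose $\omega$. Let $m=\lfloor(n+3)/2\rfloor$, so that $n+1<2m\le n+3$. The Sobolev inequality on a ball of $\R^{n+1}$, rescaled to radius $\ell$, gives
\[
O_h(z)^2\le C\sum_{k=1}^{m+1}\ell^{2k-2}\,\ell^{-n-1}\int_{|z'-z|\le\ell}|\nabla^kG_h(z')|^2dz' .
\]
Integrating over each $rZ$ and using Fubini's theorem, we find
\[
\int|A|\,O_h^2\,d\rho\le\frac C{|\mathcal R|}\sum_{r\in\mathcal R}\sum_{k=1}^{m+1}\ell^{2k-2}I_k(h,r).
\]
We estimate the right side by Lemma \ref{Ridge}.
\begin{itemize}
\item For $n=3$, the bound on the dyadic sum gives $C/L$.
\item For $n=4$, we get $C(L^{-2}+L^{-1})\le C/L$.
\item For $n\ge5$, we get $C(L^{-2}+\ell^{n+3}L^{3-n})\le CL^{-2}$.
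\end{itemize}
We may therefore take $\omega=CL^{-1/2}$ for $n=3,4$, and $\omega=C/L$ for $n\ge5$. In every case, as $T\to\infty$,
\[
\ell\omega\to0,\qquad T^2\omega/\ell\le CT^2L^{-2a_n}\to0 .
\]
So Lemma \ref{Transfer} applies for large $T$, and the right side of \eqref{TransferBound} tends to zero. To conclude, use $M^N_T(\eta P)\le M^N_T(\varphi_A)+C_0\norm{\eta P-\varphi_A}_X$.
\end{proof}

In the other two cases it is enough to follow finitely many well-chosen units.

\begin{lemma}\label{Select}
Let $B_1,\dots,B_m$ be balls of radius $\ell$ with centres $\bar z_j$. Let $\lambda_j\in\R$ be such that
\[
\norm[\Big]{\varphi-\sum_j\lambda_j\psi_{z_j}}_X\le\epsilon\qquad\text{whenever }|z_j-\bar z_j|\le2\ell\text{ for all }j.
\]
Suppose that each $B_j$ contains $z^i_0$ for at least $pN>0$ indices $i\le N$, and that $T\bar J\le p\Lambda^2\ell^2$. Then
\[
M^N_T(\varphi)\le C_0\epsilon+\Big(\frac{\bar J}{pT}\Big)^{1/2}\sum_j|\lambda_j| .
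\]
\end{lemma}

\begin{proof}
By \eqref{Good}, some unit $i_j$ that starts in $B_j$ has $\mathcal E^{i_j}\le\bar J/p$. By \eqref{Action}, it moves at most $\ell$ during $[0,T]$. On that interval we thus have $|h_t(\varphi)|\le C_0\epsilon+\sum_j|\lambda_j|\,|G_t(z^{i_j}_t)|$. Average in time and use the first bound in \eqref{Action}.
\end{proof}

In case (ii) with $\beta>1$, the condition $a\beta<1-\nu$ allows us to fix $s$ and define $T_N$ so that
\begin{equation}\label{TN}
\frac{\beta-1}{1-\nu-a}<s<\frac1a,\qquad T_N=N^{1-\beta+s(1+\nu)}\to\infty .
\end{equation}

\begin{lemma}\label{CaseTwo}
Property (P) holds in case (iii), and in case (ii) with $\beta=1$. In case (ii) with $\beta>1$, $M^N_{T_N}(\varphi)\to0$ almost surely for each $\varphi\in X$.
\end{lemma}

\begin{proof}
Fix $\varphi$ and $\epsilon$. In case (iii), Lemma \ref{Dense} and the continuity of $z\mapsto\psi_z$ provide balls and coefficients as in Lemma \ref{Select}. Take $p=\frac12\min_j\rho(B_j)>0$. Since $\Lambda\to\infty$, the strong law shows that the lemma applies for each fixed $T$ and all large $N$. This proves (P).

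Now consider case (ii). Let $\mathcal C=\{y:y\cdot\tilde x>0\text{ for all }x\in\bar\Omega\}$, an open cone containing the point $(w,b)=(0,1)$. Locally uniformly in $y\in\mathcal C$,
\[
r^\nu(\psi_{ry}-\sigma_\infty\eta)\to\xi_y:=\sigma_1\eta\,(y\cdot\tilde x)^{-\nu}\quad\text{in }X\text{ as }r\to\infty.
\]
The derivative $\partial_w^\gamma\xi_y$ at $y=(0,1)$ is a nonzero multiple of $\eta x^\gamma$, and it lies in the closed span of the $\xi_y$. By Lemma \ref{Dense}, this closed span is $X$. Since $\xi_y-\xi_{2y}=(1-2^{-\nu})\xi_y$, we can find $y_j\in\mathcal C$ and $\lambda^0_j\in\R$ with
\[
\sum_j\lambda^0_j=0,\qquad \norm[\Big]{\varphi-\sum_j\lambda_j^0\xi_{y_j}}_X\le\epsilon/3 .
\]
The first condition cancels the term $\sigma_\infty\eta$. Hence, for a small fixed $\delta>0$ and all large $r$, the approximation hypothesis of Lemma \ref{Select} holds with
\[
\bar z_j=ry_j,\qquad \ell=\delta r,\qquad \lambda_j=r^\nu\lambda^0_j .
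\]
The tail assumption gives $\rho(B_j)\ge2p$, where $p=\kappa_1r^{-a}$ and $\kappa_1>0$ is independent of $r$. Put $T=\Lambda r^{1+\nu}$ and $\Theta=\Lambda r^{1-\nu-a}$. Then
\[
\frac{T\bar J}{p\Lambda^2\ell^2}\le\frac C\Theta,\qquad \frac{r^{2\nu}}{pT}\le\frac C\Theta .
\]
Consequently $M^N_T(\varphi)\le C_0\epsilon+C\Theta^{-1/2}$, provided that $r$ and $\Theta$ are large and each $B_j$ contains at least $pN$ initial points.

If $\beta=1$, take $r=T^{1/(1+\nu)}$. Then $\Theta\to\infty$ as $T\to\infty$, and for fixed $T$ the strong law supplies the initial points. If $\beta>1$, take $r=N^s$. Then $T=T_N$ and $\Theta\to\infty$ by \eqref{TN}. By Chernoff's bound, some $B_j$ contains too few points with probability at most $m\exp(-\kappa_1N^{1-as}/4)$. This is summable in $N$, so the Borel--Cantelli lemma applies. Since $\epsilon$ was arbitrary, the proof is complete.
\end{proof}

\section{Global Convergence of the Neural Network to the PDE Solution}\label{S:Conv}

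\begin{theorem}\label{Main}
Let Assumptions \ref{A1}--\ref{A4} hold, and train the network \eqref{Net} by \eqref{GF}. Then $\mathcal U$ is not empty. If $\beta\le1$, then almost surely
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\ \sup_{t\ge T}\Big(J(Q^N_t)+\inf_{u\in\mathcal U}\norm{Q^N_t-u}_{H^2}\Big)=0 .
\]
If $\beta>1$, then $\operatorname{Err}^N(T_N)\to0$ almost surely, with $T_N$ as in \eqref{TN}.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$, and take $\varphi_1,\dots,\varphi_m$ from Lemma \ref{Certificate}. If $J(Q^N_T)\ge\epsilon$, then $\epsilon\le J(Q^N_t)\le\bar J$ for all $t\le T$ by \eqref{Energy}. Averaging the inequality of Lemma \ref{Certificate} over $[0,T]$ then gives
\begin{equation}\label{Final}
\epsilon\le V^N_T+\sum_{j=1}^mM^N_T(\varphi_j).
\end{equation}

Suppose that $\beta\le1$. By Lemmas \ref{Virial}, \ref{CaseOne} and \ref{CaseTwo}, there is a deterministic $T$ for which the right side of \eqref{Final} has upper limit at most $\epsilon/2$ as $N\to\infty$, almost surely. So \eqref{Final} fails for all large $N$, which means that $J(Q^N_T)<\epsilon$. By monotonicity, $\sup_{t\ge T}J(Q^N_t)<\epsilon$ for these $N$.

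If $\beta>1$, the right side of \eqref{Final} with $T=T_N$ tends to zero almost surely, by Lemmas \ref{Virial} and \ref{CaseTwo}. The same conclusion follows with $T_N$ in place of $T$.

Taking $\epsilon=1/k$ for $k\in\mathbb N$ proves the claims about $J$. By Lemma \ref{Stab}, $\mathcal U$ is not empty, and the distance in $X$ from $v$ to $\mathcal U$ tends to zero uniformly as $J(v)\to0$. This proves the claims about the distance.
\end{proof}

\begin{remark}
Case (iii) contains the convergence theorem of \cite{SSC}. The algorithm there clips the components of $h_t(\nabla\Psi(\theta^i_t))$ when they exceed $N^\gamma$ in absolute value, where $0<\gamma<1-\beta$. Clipping keeps $J$ nonincreasing and does not increase speeds, so \eqref{Speed} holds along the clipped flow as well. For each $T$ and all large $N$, clipping is therefore inactive on $[0,T]$. After time $T$ our proof uses only monotonicity, so Theorem \ref{Main} also holds for the clipped flow. Under the assumptions of \cite{SSC} we have $\mathcal U=\{u\}$. The infinite-width limit $Q(t)$ constructed there inherits $J(Q(t))\to0$ and $\norm{Q(t)-u}_{H^2}\to0$.
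\end{remark}

\begin{remark}
For $\beta=1$ and a prescribed accuracy, the proof uses the tail bound on $\rho$ only on a bounded set. That accuracy is still reached if $c_0=0$ and the heavy tail is replaced by a Gaussian one outside a sufficiently large ball.
\end{remark}

\section{Movement of the Hidden Layer as $N\to\infty$}\label{S:Move}

In case (iii), the proof of Lemma \ref{Virial} showed that all parameters freeze on bounded time intervals as $N\to\infty$. We finish by proving that this does not happen for $\beta\ge1$, whatever the tails of $\rho$.

\begin{theorem}\label{Move}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\beta\ge1$, and suppose that $0\notin\mathcal U$. There is a deterministic $\delta>0$ such that, almost surely,
\[
\liminf_{N\to\infty}\frac1N\#\Big\{i\le N:\sup_{t\le1}|z^i_t-z^i_0|\ge\delta\Big\}\ge\delta .
\]
\end{theorem}

\begin{proof}
By Assumption \ref{A2}, $J'(0)\ne0$. Let $G_*=G_{J'(0)}$. Lemma \ref{Dense} with $\phi=\sigma'$ shows that $\partial_bG_*$ is not identically zero. Hence there are $\lambda>0$ and a closed ball $B$, of radius $2\ell$, on which $|G_*|\ge2\lambda$ and $|\partial_bG_*|\ge2\lambda$.

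Since $\sigma$ is bounded and Lipschitz, \eqref{Action} and \eqref{Good} give, for large $N$,
\[
\norm{Q_t-Q_0}_\infty\le C\Lambda\,\E_N\big[|c_t-c_0|+|c_0|\,|z_t-z_0|\big]\le C\sqrt t .
\]
If $J(v_k)\le\bar J$ and $v_k\to0$ in $L^2$, then $v_k\rightharpoonup0$ in $X$. As in \eqref{WeakCont}, $J'(v_k)\to J'(0)$ pointwise on $X$, and hence uniformly on the compact set $\{\psi_z,\partial_b\psi_z:z\in B\}$. Together with $Q^N_0\to0$, this yields a deterministic $t_0\in(0,1]$ such that, for all large $N$ and all $t\le t_0$,
\[
|G_t-G_*|\le\lambda\quad\text{and}\quad|\partial_bG_t-\partial_bG_*|\le\lambda\qquad\text{on }B.
\]

Consider a unit that starts in the concentric ball $B'$ of radius $\ell$. If it leaves $B$ by time $t_0$, it has moved at least $\ell$. Otherwise, \eqref{Units} and $\Lambda\le1$ show that $c^i_t$ is monotone on $[0,t_0]$ with speed at least $\lambda$. Then $|c^i_t|\ge\lambda t_0/4$ throughout $[0,t_0/4]$ or throughout $[3t_0/4,t_0]$. On that interval $b^i_t$ is monotone and changes by at least $\lambda^2t_0^2/16$.

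Every unit starting in $B'$ therefore moves at least $\min\{\ell,\lambda^2t_0^2/32\}$ from its initial position. The fraction of such units tends to $\rho(B')>0$.
\end{proof}

\end{document}
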